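\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{\bf Exact Radius Conditions for Computing d-Stationary Points by the Perturbed DCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast the radii $\alpha_k$ may decrease in the perturbed difference-of-convex algorithm of [Z. Feng and Y. Yuan, arXiv:2601.02084]. The known guarantee for this method requires square-summable radii and a condition that ties them to the unknown iterates. We call a sequence $\alpha_k\downarrow0$ safe for a class of DC programs if, on every member with finitely many critical points, all cluster points are d-stationary almost surely. We characterize the safe sequences for three classes. When the subtracted function is polyhedral and the dimension is $n\ge3$, the condition is $\sum_k\alpha_k^n=\infty$. When, in addition, the convex part is piecewise linear-quadratic, the condition is subexponential decay. For semialgebraic programs, it is $\sum_k\exp(-\alpha_k^{-\beta})=\infty$ for all $\beta\in(0,1)$, which places the threshold at $1/\log k$. In particular, one planar program defeats all nonincreasing square-summable radii. Safe radii yield more than d-stationarity: the cluster points are local minimizers, although the method never evaluates the objective. With $\alpha_k=(\log k)^{-\gamma}$ and $0<\gamma<1$, this holds for every semialgebraic program with bounded level sets, whatever its critical set.
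\end{abstract}

\section{Introduction}
We study difference-of-convex (DC) programs
\begin{equation}\label{eq:dc}
\min_{x\in\R^n}\ \zeta(x):=\phi(x)-\psi(x),\qquad \psi(x):=\max_{i\in\mc I}\psi_i(x),
\end{equation}
in which $\phi:\R^n\to(-\infty,+\infty]$ is proper, closed and convex, and the $\psi_i$ are finitely many distinct convex $C^1$ functions on $\R^n$. A point $x\in\dom\zeta$ is \emph{critical} if $\partial\phi(x)\cap\partial\psi(x)\ne\emptyset$, and \emph{d-stationary} if $\zeta'(x;d)\ge0$ for all $d$. Local minimizers are d-stationary, d-stationary points are critical, and both converses fail \cite{pang}.

The classical DC algorithm (DCA) \cite{dca} guarantees only criticality. Pang et al.\ \cite{pang} obtained d-stationarity by solving a convex subproblem for every nearly active piece $\psi_i$. Feng and Yuan \cite{fy} proposed a much cheaper alternative, the perturbed DCA shown in Algorithm~\ref{alg}. It performs a single proximal DCA step
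\[
T(z,g):=\argmin_{x\in\R^n}\Big\{\phi(x)-\langle g,x-z\rangle+\frac\sigma2\|x-z\|^2\Big\}
\]
from a random point at distance $\alpha_k$ from the current iterate.

\begin{algorithm}[htbp]
\caption{Perturbed DCA \cite[Alg.~3]{fy}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x^0\in\dom\zeta$, $\sigma>0$, radii $\{\alpha_k\}$.
\FOR{$k=0,1,\ldots$}
\STATE Draw $\xi^k$ uniformly from the unit sphere, independently of the past, and put $\hat x^k=x^k+\alpha_k\xi^k$.
\STATE Take any $i_k$ with $\psi_{i_k}(\hat x^k)=\psi(\hat x^k)$, and put $g^k=\nabla\psi_{i_k}(\hat x^k)$.
\STATE Put $x^{k+1}=T(\hat x^k,g^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The guarantee in \cite[Thm.~1]{fy} assumes $\sum_k\alpha_k^2<\infty$ and an exposedness condition on the active gradients. At a cluster point $x^*$ with several active pieces, it also requires
\begin{equation}\label{eq:rate}
\|x^k-x^*\|\le C\alpha_k\quad\text{along a subsequence},
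\end{equation}
with $C$ sufficiently small. Since \eqref{eq:rate} cannot be checked in advance, Feng and Yuan turn to a hybrid method with an acceptance test and a fallback subproblem. Later randomized methods also carry a safeguard. Le Thi et al.\ \cite{lethi} compare the solutions of two subproblems, Niu \cite{niu} screens a relaxed active set, and Greenstein and Hallak \cite{gh} add an exploration step that is accepted by comparing objective values. Each of these methods is proved to reach d-stationarity.

In this paper, we leave Algorithm~\ref{alg} unchanged and ask \emph{exactly which decreasing radii make it correct}. A \emph{schedule} is a deterministic, positive, nonincreasing sequence $\alpha_k\to0$. We call it \emph{safe} for a class of programs if, for every member with bounded level sets and finitely many critical points, every $\sigma$ and every $x^0$, almost surely all cluster points of $\{x^k\}$ are d-stationary. We call \eqref{eq:dc} \emph{polyhedral} if all $\psi_i$ are affine, and \emph{semialgebraic} if $\phi$ and all $\psi_i$ are semialgebraic. Table~\ref{tab} gives the answer.

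\begin{table}[htbp]
\centering\small
\caption{Necessary and sufficient conditions for a schedule to be safe (PLQ: piecewise linear-quadratic).}\label{tab}
\begin{tabular}{llll}
\toprule
Class & Condition & Typical case ($\gamma>0$) & Result\\
\midrule
polyhedral, $\phi$ PLQ & $\limsup_k\alpha_k^{1/k}=1$ & $e^{-k^\gamma}$ is safe iff $\gamma<1$ & Thm.~\ref{thm:plq}\\
polyhedral, $n\ge3$ & $\sum_k\alpha_k^n=\infty$ & $k^{-\gamma}$ is safe iff $\gamma\le1/n$ & Thm.~\ref{thm:poly}\\
semialgebraic, $n\ge2$ & $\sum_ke^{-\alpha_k^{-\beta}}=\infty\ \ \forall\beta\in(0,1)$ & $(\log k)^{-\gamma}$ is safe iff $\gamma\le1$ & Thm.~\ref{thm:semi}\\
\bottomrule
\end{tabular}
\end{table}

The question is related to the avoidance of unstable points in stochastic approximation \cite{pemantle}. The nonsmooth results in that direction \cite{bhs,ddj} give local minimizers for generic weakly convex or subdifferentially regular functions, and they can fail for the stochastic subgradient method without regularity \cite{li,lihu}. Our positive results need neither genericity nor regularity. The second row of Table~\ref{tab} is a relative of the Dvoretzky--Erd\H os test \cite{de}, and its proof uses the same Newtonian potential. The third row resembles Hajek's criterion for simulated annealing \cite{hajek}. There, logarithmic cooling is needed to cross barriers of the objective. Here, it is needed just to leave a point that has a descent direction, because the perturbation creates a barrier of its own. Noise-induced drifts are known for smooth gradient methods \cite{shalova}; the one used here is produced by a kink of $\psi$.

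Our contributions are the following.
\begin{itemize}
\item We prove the three characterizations in Table~\ref{tab}. They show that the square-summable radii of \cite{fy} can be safe in the first class, which contains the sparse regression instances tested there, and are never safe in the other two.
\item For safe schedules, we remove both \eqref{eq:rate} and the exposedness condition, and we obtain local minimizers. In the semialgebraic class this is strictly stronger than the d-stationarity proved in \cite{pang,fy,lethi,niu,gh}, and it uses one subproblem per iteration, no objective values and no relaxed active sets.
\item We also cover arbitrary critical sets. For polyhedral programs, $\sum_k\alpha_k^n=\infty$ excludes convergence to any point other than a local minimizer. For semialgebraic programs, radii slightly above the threshold make every cluster point a local minimizer.
\end{itemize}

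Section~\ref{sec:pre} contains examples and basic estimates. Sections~\ref{sec:poly} and~\ref{sec:semi} treat polyhedral and semialgebraic programs, and Section~\ref{sec:end} concludes.

\paragraph{Notations} We write $Z$ for the set of critical points, $\one$ for the all-ones vector, and $z^+$ for the projection of $z$ onto $\R^n_+$. The $\sigma$-algebra $\mc F_k$ records the run up to and including $x^k$. Local minimizers are understood to lie in $\dom\zeta$. The letters $c$ and $C$ denote positive constants that are local to each statement or proof.

\section{Preliminaries and Motivating Examples}\label{sec:pre}
We begin with one example from each class in Table~\ref{tab}.

\begin{example}[$K$-sparse regression]\label{ex:sparse}
Let $\phi(x)=\frac12\|Ax-b\|^2+\lambda\|x\|_1$, and let $\psi(x)=\lambda\|x\|_{(K)}$ be $\lambda$ times the sum of the $K$ largest $|x_j|$, where $\lambda>0$, $A\in\R^{m\times n}$ and $K\le m$. This program is polyhedral and $\phi$ is PLQ. Suppose that the columns of $A$ are independent and that each gives probability zero to every affine hyperplane, as in the experiments of \cite{fy}. Then, almost surely, the level sets are bounded and $Z$ is finite.

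Indeed, any $K$ columns are linearly independent, so the homogeneous function $\|Ax\|+\|x\|_1-\|x\|_{(K)}$ vanishes only at $0$; this bounds the level sets. Next, consider a relatively open cell of the hyperplanes $x_i=\pm x_j$, $x_i=0$. Its points are $x=Dt$, where the $r$ columns of $D$ are sign vectors with disjoint supports, and both norms are linear on it. A critical point in the cell solves $(AD)^\top(b-ADt)=v$, where $v$ is the gradient in $t$ of $\lambda(\|x\|_1-\|x\|_{(K)})$. The columns of $AD$ are again independent and avoid each given hyperplane almost surely. If $r\le m$, there is thus at most one solution. If $r>m$, then $v\ne0$, and $(AD)^\top u=v$ has no solution: $m$ of its equations determine some $u\ne0$, and any further one fails almost surely.
\end{example}

\begin{example}[Strictly convex $\phi$]\label{ex:strict}
A polyhedral program with strictly convex $\phi$ has finitely many critical points. If two of them, $x$ and $x'$, have the same active pieces, their common subgradients $g$ and $g'$ satisfy $\langle g-g',x-x'\rangle=0$. Strict monotonicity of $\partial\phi$ then gives $x=x'$.
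\end{example}

\begin{example}[A drift created by a kink]\label{ex:trap}
Let $n\ge2$ and let $Q\ge4$ be even. Put $\phi(x)=\frac12(1+x_1)^2+x_1^Q$ if $x_2=\dots=x_n=0$, and $\phi(x)=+\infty$ otherwise. Put
\[
\psi(x)=\max_{\pm}\tfrac12(1+x_1\pm x_2)^2+\max\{0,-x_1\},
\]
which is a maximum of four convex quadratics. Then $\zeta(s,0)=s^Q-\max\{0,-s\}$. There are two critical points: the global minimizer, which has $s<0$, and the origin, which is not d-stationary. Write $x^k=(s_k,0)$. If $\hat x^k_1>0$, then $g^k_1=1+\hat x_1^k+|\hat x_2^k|$, and the optimality condition of the subproblem is
\begin{equation}\label{eq:drift}
s_{k+1}+\frac{Q}{1+\sigma}s_{k+1}^{Q-1}=s_k+\alpha_kY_k,\qquad Y_k:=\xi^k_1+\frac{|\xi_2^k|}{1+\sigma}.
\end{equation}
Although $\xi^k$ is centered, $\E Y_k>0$. The perturbation therefore pushes the iterates away from the region $s<0$ that it was meant to explore.
\end{example}

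The next assumption is in force throughout, and all our counterexamples satisfy it.

\begin{assumption}[Standing assumption]
The level sets of $\zeta$ are bounded, and $\{\alpha_k\}$ is a schedule.
\end{assumption}

In particular, $\zeta$ is bounded below. The solution and the optimal value of the subproblem depend continuously on $(z,g)$, so $T$ and $\zeta\circ T$ are continuous. A point $z$ is critical exactly when $T(z,g)=z$ for some $g\in\partial\psi(z)$. Since $\partial\psi$ is locally bounded and has closed graph, $Z$ is closed and $\zeta|_Z$ is continuous.

\begin{lemma}[One-step estimate]\label{lem:step}
For every bounded set $B$ there is $\Lambda>0$ such that, for $z\in B$, $g\in\partial\psi(z)$, $y=T(z,g)$ and $w\in B\cap\dom\zeta$,
\begin{equation}\label{eq:step}
\zeta(y)+\frac\sigma2\|y-z\|^2+\frac\sigma2\|y-w\|^2\le\zeta(w)+\Lambda\|w-z\|.
\end{equation}
For a polyhedral program, one $\Lambda$ serves for all $z,w$ with $\|w-z\|\le\alpha_0$.
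\end{lemma}
\begin{proof}
Strong convexity of the subproblem and the inequality $\psi(y)\ge\psi(z)+\langle g,y-z\rangle$ bound the left side by $\zeta(w)+\psi(w)-\psi(z)-\langle g,w-z\rangle+\frac\sigma2\|w-z\|^2$. The function $\psi$ is Lipschitz on bounded sets, and globally so in the polyhedral case.
\end{proof}

The next lemma holds for every realization of the perturbations. Its proof is the usual Sard-type argument of stochastic approximation \cite{bhsorin}.

\begin{lemma}[Cluster points]\label{lem:cluster}
Suppose that $\zeta(Z)$ is finite.
\begin{enumerate}
\item[(i)] If $\{x^k\}$ has a cluster point $x^*$, then it is bounded, $\zeta(x^k)\to\zeta(x^*)$, and its cluster points form a connected subset of $Z$. If $Z$ is finite, then $x^k\to x^*$.
\item[(ii)] A cluster point exists if the program is polyhedral, or if $\alpha_0$ is below a positive constant that depends only on the program, $\sigma$ and $x^0$.
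\end{enumerate}
\end{lemma}
\begin{proof}
We claim that for every real $v\notin\zeta(Z)$ there is $a_v>0$ such that $\zeta(x)\le v$, $\|z-x\|\le a_v$ and $g\in\partial\psi(z)$ imply $\zeta(T(z,g))\le v$. Otherwise there are violating triples $(x_j,z_j,g_j)$ with $z_j-x_j\to0$, and they are bounded. By \eqref{eq:step} with $w=x_j$, we have $T(z_j,g_j)-z_j\to0$ and $\zeta(T(z_j,g_j))\to v$. A cluster point of $\{z_j\}$ is then critical with value $v$, a contradiction.

(i) Continuity of $\zeta\circ T$ shows that $\underline v:=\liminf_k\zeta(x^k)$ is finite. Applying the claim to all noncritical values $v>\underline v$ gives $\zeta(x^k)\to\underline v$, and hence boundedness. By \eqref{eq:step} with $w=x^k$, we get $x^{k+1}-x^k\to0$, so the cluster points form a connected set. Passing to the limit in $x^{k+1}=T(\hat x^k,g^k)$ shows that each of them is critical with value $\underline v$.

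(ii) For small $\alpha_0$, apply the claim with some $v>\zeta(x^0)$. Now let the program be polyhedral, and suppose that $\|x^k\|\to\infty$. Each convex function $f_i=\phi-\psi_i\ge\zeta$ has bounded level sets and thus grows at least linearly. Its subgradients are therefore bounded away from zero outside a large ball. Since $\sigma(\hat x^k-x^{k+1})\in\partial f_{i_k}(x^{k+1})$, estimate \eqref{eq:step} gives $\zeta(x^k)\to-\infty$, which is impossible.
\end{proof}

We often use the following consequence of the independence of the $\xi^l$. Suppose that a rule, looking only at the past, asks at no more than $J$ steps that $\xi^l$ fall in a spherical cap of measure at least $\pi$. Then all its requests are met with conditional probability at least $\pi^J$.

A set of consecutive indices is a \emph{window at scale $a$} if $a\le\alpha_l\le9a/8$ on it. Put $a_j=(8/9)^j$ and $\nu_j=\#\{k: a_j\le\alpha_k<a_{j-1}\}$ for $j\ge1$.

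\begin{lemma}[Counting windows]\label{lem:count}
Let $E_l\in\mc F_{l+1}$. Suppose that, for all small $a$ and every window $W=\{k,\dots,k+N(a)-1\}$ at scale $a$, we have $\Prob(\bigcup_{l\in W}E_l\mid\mc F_k)\ge\pi(a)$. If $\sum_j\pi(a_j)<\infty$ and $\sum_j\nu_j\pi(a_j)/N(a_j)=\infty$, then almost surely infinitely many $E_l$ occur.
\end{lemma}
\begin{proof}
The indices counted by $\nu_j$ are consecutive, so they contain at least $\nu_j/N(a_j)-1$ disjoint windows. The conditional probabilities of all these windows have infinite sum, and L\'evy's conditional Borel--Cantelli lemma \cite{durrett} applies.
\end{proof}

\section{Safe Radii for Polyhedral DC Programs}\label{sec:poly}
In this section all $\psi_i$ are affine. Put
\[
f_i=\phi-\psi_i,\qquad X_i=\argmin f_i,\qquad P_i=\prox_{f_i/\sigma},\qquad R_i=\{x:\psi_i(x)=\psi(x)\}.
\]
Then $x^{k+1}=P_{i_k}(\hat x^k)$, the fixed points of $P_i$ form $X_i$, and firm nonexpansiveness gives
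\begin{equation}\label{eq:firm}
\|P_i(z)-p\|^2\le\|z-p\|^2-\|z-P_i(z)\|^2\qquad(p\in X_i).
\end{equation}
A \emph{target} is a pair $(p,i)$ with $p\in R_i$ and $\inte R_i\neq\emptyset$. Step $k$ is \emph{quiet} for this target if
\[
\|x^{k+1}-p\|\le\|\hat x^k-p\|\quad\text{and}\quad\hat x^k\notin\inte R_i.
\]
Once a target is fixed, we write $r_k=\|x^k-p\|$. We first show that a wrong limit forces all late steps to be quiet.

\begin{lemma}[Structure of a wrong limit]\label{lem:wrong}
Suppose that $x^k\to x^*$ and that $x^*$ is not a local minimizer. Let $J$ be the set of indices selected infinitely often. Then $x^*\in X_j\cap R_j$ for all $j\in J$, and there is $i\notin J$ such that $(x^*,i)$ is a target. For every $p\in R_i\cap\bigcap_{j\in J}X_j$, all but finitely many steps are quiet for $(p,i)$.
\end{lemma}
\begin{proof}
The first claim follows by taking limits along the steps with $i_k=j$. The polyhedra $R_i$ with nonempty interior cover $\R^n$, so those among them that contain $x^*$ cover a neighborhood of $x^*$. We have $\zeta=f_i$ on $R_i$. As $x^*$ is not a local minimizer, one of these indices satisfies $x^*\notin X_i$, and hence $i\notin J$. Since the pieces are distinct and affine, $i$ is the only active index on $\inte R_i$. The last claim now follows from \eqref{eq:firm}.
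\end{proof}

The next lemma plays the role of the selection estimate \cite[Lemma~2]{fy}. By using several steps, it allows any constant $C$ in \eqref{eq:rate}.

\begin{lemma}[Escape from distance $O(\alpha_k)$]\label{lem:last}
Fix a target and $C\ge1$, and put $N=\lceil2C\rceil+1$. There is $c>0$ with the following property for all small $a$. If $\{k,\dots,k+N-1\}$ is a window at scale $a$, then on the event $\{r_k\le Ca\}$ it contains a step that is not quiet with $\mc F_k$-conditional probability at least $c$.
\end{lemma}
\begin{proof}
While $r_l\ge3a/4$, ask that $\xi^l$ be within $1/8$ of $(p-x^l)/r_l$. If the request is met and the step is quiet, then
\[
r_{l+1}\le|r_l-\alpha_l|+\alpha_l/8\le\max\{r_l-7a/8,\ 33a/64\}.
\]
So after at most $N-1$ such steps we have $r_l<3a/4$.

By convexity there are a unit vector $e$ and $\delta>0$ such that, for all small $t>0$, the closed ball of radius $\delta t$ about $p+te$ lies in $\inte R_i$. Since $r_l<3a/4$, the ray $p+te$ meets the sphere of radius $\alpha_l$ about $x^l$ at some $t\in[a/4,2a]$. Ask that $\xi^l$ be within $\delta/5$ of $(p+te-x^l)/\alpha_l$. Then $\hat x^l\in\inte R_i$, and step $l$ is not quiet. We have made at most $N$ requests, with caps whose measures do not depend on $a$.
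\end{proof}

\subsection{The piecewise linear-quadratic case}
When $\phi$ is PLQ, the subproblems themselves bring the iterates within the range of Lemma~\ref{lem:last}.

\begin{theorem}\label{thm:plq}
Consider polyhedral programs with PLQ $\phi$ and finite $Z$.
\begin{enumerate}
\item[(i)] If $\limsup_k\alpha_k^{1/k}=1$, then on every such program $\{x^k\}$ converges almost surely to a local minimizer.
\item[(ii)] Otherwise, for every $\sigma>0$ there are such a program and an $x^0$ for which $\{x^k\}$ always converges to a point that is not d-stationary.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:cluster}, the iterates converge to a point of $Z$. Fix $p\in Z$ that is not a local minimizer. We must show that $\Prob(x^k\to p)=0$.

Let $j$ satisfy $p\in X_j\cap R_j$. The set $X_j\cap R_j$ is a convex subset of $Z$, so it equals $\{p\}$. The proximal map of a convex PLQ function is continuous and piecewise affine \cite[Prop.~12.30]{rw}. Near $u=0$, the map $u\mapsto p+u-P_j(p+u)$ is therefore positively homogeneous, and $R_j-p$ agrees with a closed cone on which this map vanishes only at $0$. Hence $\|z-P_j(z)\|\ge c\|z-p\|$ for $z\in R_j$ near $p$. By \eqref{eq:firm} and Lemma~\ref{lem:wrong}, there is a constant $\rho\in(0,1)$ such that, on the event $\{x^k\to p\}$,
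\begin{equation}\label{eq:contract}
r_{k+1}\le\rho(r_k+\alpha_k)\quad\text{for all large }k.
\end{equation}

Put $C=1+2/(1-\sqrt\rho)$, take $N$ from Lemma~\ref{lem:last}, and choose $\lambda\in(\sqrt\rho,1)$ with $\lambda^{-N}\le9/8$. The sequence $\alpha_l\lambda^{-l}$ is unbounded. So there are infinitely many $k$ for which its maximum over $l\le k+N$ is attained at $l=k+N$, and we keep an infinite set of these spaced at least $N$ apart. For such $k$, put $a=\alpha_{k+N}$. Then $\{k,\dots,k+N-1\}$ is a window at scale $a$. Moreover, $a\ge\alpha_0\lambda^{k+N}$, and $\alpha_l\le\frac98a\lambda^{l-k}$ for $l\le k$. Iterating \eqref{eq:contract} gives
\[
r_k\le O(\rho^k)+\frac98a\sum_{j\ge1}(\rho/\lambda)^j\le Ca
\]
for all large such $k$, on the event $\{x^k\to p\}$.

On the other hand, fix any target $(p,i)$. By Lemma~\ref{lem:last} and the conditional Borel--Cantelli lemma, almost surely infinitely many of these windows either start with $r_k>Ca$ or contain a step that is not quiet. Thus, almost surely on $\{x^k\to p\}$, every target $(p,i)$ has infinitely many steps that are not quiet. By Lemma~\ref{lem:wrong}, this event is null.

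(ii) Choose $\rho\in(\limsup_k\alpha_k^{1/k},1)$ and $\kappa>0$ with $\sigma/(\sigma+\kappa)=\rho$. Rescaling an example of \cite{pang}, take $\phi(x)=\frac\kappa2\|x\|^2$ and $\psi(x)=\max\{0,-x_1\}$, and let $x^0_1>\sum_l\rho^{-l}\alpha_l$. By induction, $\rho^{-k}\hat x^k_1\ge x_1^0-\sum_{l\le k}\rho^{-l}\alpha_l>0$ and $x^{k+1}=\rho\hat x^k$. Hence $x^k\to0$, and the origin is not d-stationary.
\end{proof}

\subsection{General convex $\phi$}
For general $\phi$ the subproblems may contract arbitrarily slowly, and the perturbations must find the target by themselves. We compare them with a free random walk, for which we need a finite-time form of a classical hitting estimate.

\begin{lemma}[Hitting a small ball]\label{lem:hit}
Let $n\ge3$ and $D>0$. There are $V,c>0$ such that the following holds for all small $a$. Let $M=\lceil V/a^2\rceil$, $\|S_0\|=D$ and $S_{l+1}=S_l+b_l\xi^l$, where $S_0$ and $b_l\in[a,9a/8]$ are deterministic. Then
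\[
\Prob\Big(\min_{l\le M}\|S_l\|\le2a\Big)\ge ca^{n-2}.
\]
\end{lemma}
\begin{proof}
Let $\tau$ be the first $l$ with $\|S_l\|\le2a$, so that $\|S_\tau\|\ge7a/8$. The function $G(x)=\|x\|^{2-n}$ is harmonic off the origin. By the mean value property, $G(S_{l\wedge\tau})$ is a martingale, and
\begin{equation}\label{eq:green}
D^{2-n}\le(7a/8)^{2-n}\,\Prob(\tau\le M)+\E G(S_M).
\end{equation}
The characteristic function of $\xi^l$ is $\chi(\|u\|)$, where $\chi(t)=1-t^2/(2n)+O(t^4)$ near $0$, $|\chi(t)|<1$ for $t>0$, and $\chi(t)=O(t^{-(n-1)/2})$ at infinity. As $n\ge3$, we have $|\chi(t)|\le(1+c_nt^2)^{-1/2}$ for some $c_n>0$. For $M\ge2n$, the characteristic function of $S_M$ is then bounded in modulus by
\[
\big(1+c_nV\|u\|^2/M\big)^{-M/2}\le\big(1+c_nV\|u\|^2/(2n)\big)^{-n}.
\]
By Fourier inversion, $S_M$ has a density bounded by $C_nV^{-n/2}$. Splitting the expectation at $\|S_M\|=\sqrt V$ gives $\E G(S_M)\le C_n'V^{1-n/2}$. Choose $V$ so that this is at most $D^{2-n}/2$, and use \eqref{eq:green}.
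\end{proof}

An attempt thus takes about $a^{-2}$ steps and succeeds with probability of order at least $a^{n-2}$. The next theorem shows that the resulting rate $a^n$ is exact.

\begin{theorem}\label{thm:poly}
Let $n\ge3$.
\begin{enumerate}
\item[(i)] If $\sum_k\alpha_k^n=\infty$, then on every polyhedral program the probability that $\{x^k\}$ converges to a point other than a local minimizer is zero. If $Z$ is finite, $\{x^k\}$ converges almost surely to a local minimizer.
\item[(ii)] If $\sum_k\alpha_k^n<\infty$, then for all $\sigma,\delta>0$ there are a polyhedral program, with two pieces and finite-valued strictly convex $\phi$, and an $x^0$ for which $\{x^k\}$ converges with probability at least $1-\delta$ to a point that is not d-stationary.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Fix a target and an integer $D\ge1$. Let $E_l$ be the event that $r_l>D$ or that step $l$ is not quiet. Take $M$ from Lemma~\ref{lem:hit}, and consider a window $\{k,\dots,k+M+4\}$ at scale $a$ with $r_k\le D$.

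Put $\theta_l=\langle\xi^l,(x^l-p)/r_l\rangle$, using a fixed unit vector if $r_l=0$. By rotational invariance, the $\theta_l$ with $l\ge k$ are i.i.d.\ and independent of $\mc F_k$. Define
\[
\varrho_k=D,\qquad\varrho_{l+1}=\big(\varrho_l^2+2\varrho_l\alpha_l\theta_l+\alpha_l^2\big)^{1/2}.
\]
This process has the law of the norm of the walk in Lemma~\ref{lem:hit}. A quiet step satisfies $r_{l+1}^2\le r_l^2+2r_l\alpha_l\theta_l+\alpha_l^2$, and $t\mapsto t^2+2t\alpha_l\theta_l$ is increasing for $t\ge\alpha_l$. Hence $r_l\le\varrho_l$ persists as long as the steps are quiet and $r_l>2a$. With conditional probability at least $ca^{n-2}$, therefore, either some step before $k+M$ is not quiet or $r_l\le2a$ for some $l\le k+M$. In the latter case we apply Lemma~\ref{lem:last}, with $C=2$, at the first such $l$.

The hypothesis of Lemma~\ref{lem:count} thus holds with $N(a)=M+5=O(a^{-2})$ and $\pi(a)=c'a^{n-2}$. Since $\sum_ja_j^{n-2}<\infty$ and $\sum_j\nu_ja_j^n=\infty$, infinitely many $E_l$ occur almost surely. As $D$ is arbitrary, almost every bounded run has infinitely many steps that are not quiet for the given target.

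For each pair $(J,i)$ such that $\inte R_i$ and $R_i\cap\bigcap_{j\in J}X_j$ are nonempty, fix one point $p$ of the latter set. This gives finitely many targets, and Lemma~\ref{lem:wrong} proves the first assertion. The second follows from Lemma~\ref{lem:cluster}.

(ii) We build a program on which the iterates perform a reflected walk in $\R^n_+$ and are drawn very slowly to the vertex.

\emph{Step 1: the program.} Fix $\varepsilon\in(0,1)$. For $j\ge1$ choose $t_j>0$ with $\sum_k\min\{\alpha_k^n,t_j\}\le2^{-j}\varepsilon$, and put $\varepsilon_k=\sum_j\min\{\alpha_k^n,t_j\}$. Then $\varepsilon_k$ is nonincreasing, $\sum_k\varepsilon_k\le\varepsilon$, and $\varepsilon_k/\alpha_k^n\to\infty$. Put
\[
M_k=\Big(\frac{n-2}{2\varepsilon_k}\Big)^{1/n},\qquad L_k=\alpha_kM_k,\qquad\mu(s)=\min\big(\{1\}\cup\{\varepsilon_k:L_k\ge s\}\big)\quad(s>0).
\]
Since $L_k\to0$, the function $\mu$ is positive, nondecreasing, and equal to $1$ for large $s$. Define $h$ by $h(0)=0$ and $h'(s)=\int_0^s\mu$. Then $h$ is strictly convex, grows quadratically, and satisfies
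\begin{equation}\label{eq:flat}
h'(s)\le\varepsilon_ks\qquad(0\le s\le L_k).
\end{equation}
Take
\[
\phi(x)=\sigma\alpha_0\dist(x,\R^n_+)+\sigma h(\|x\|),\qquad\psi(x)=\max\{0,-2\sigma\alpha_0\langle\one,x\rangle\}.
\]
The level sets are bounded and $\phi$ is strictly convex, so $Z$ is finite by Example~\ref{ex:strict}. The origin is not d-stationary, because the derivative of $\zeta$ there along $(-1,0,\dots,0)$ is $-\sigma\alpha_0$.

\emph{Step 2: the iteration.} Start at $x^0\in\R^n_+$ with $\|x^0\|\ge L_0$, and let $\tau$ be the first $k$ with $\|x^k\|\le\sqrt n\,\alpha_k$. Suppose that $k<\tau$ and $x^k\in\R^n_+$, and write $z=\hat x^k$. Then $\langle\one,z\rangle>0$, so $g^k=0$ and $z^+\ne0$. Let $s>0$ solve $s+h'(s)=\|z^+\|$. We claim that
\begin{equation}\label{eq:reflect}
x^{k+1}=tz^+,\qquad t=\frac{s}{s+h'(s)}\in(0,1].
\end{equation}
Indeed, $z-tz^+=(z-z^+)+h'(s)z^+/\|z^+\|$. The first summand is normal to $\R^n_+$ at $tz^+$ and has norm at most $\alpha_0$, so it is a subgradient of $\alpha_0\dist(\cdot,\R^n_+)$ there. The second is the gradient of $h(\|\cdot\|)$ at $tz^+$. This proves \eqref{eq:reflect}. In particular, $x^k\in\R^n_+$ for all $k\le\tau$.

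\emph{Step 3: a potential.} Put
\[
u_k(r)=\min_{0<r'\le r}\big\{(r')^{2-n}+\varepsilon_k(r')^2\big\},\qquad y^k=\frac{x^k}{\alpha_k}+\one,\qquad W_k=u_k(\|y^k\|).
\]
The function $u_k$ is nonincreasing, and it is constant on $[M_k,\infty)$. It satisfies $r^{2-n}\le u_{k+1}(r)\le u_k(r)$, and $u_k(tr)\le t^{2-n}u_k(r)$ for $t\in(0,1]$. Off the origin, $u_k(\|y\|)-\varepsilon_k\|y\|^2$ is $C^1$, harmonic for $\|y\|<M_k$, and a concave quadratic for $\|y\|>M_k$. It is therefore superharmonic. For $k<\tau$ we have $\|y^k\|>1$, and so
\begin{equation}\label{eq:super}
\E\big[u_k(\|y^k+\xi^k\|)\mid\mc F_k\big]\le W_k+\varepsilon_k.
\end{equation}
We next show that, for $k<\tau$,
\begin{equation}\label{eq:compare}
W_{k+1}\le u_k\big(\|x^{k+1}/\alpha_k+\one\|\big)\le(1+\varepsilon_k)^{n-2}u_k(\|y^k+\xi^k\|).
\end{equation}
The first inequality holds because $x^{k+1}\ge0$ and $\alpha_{k+1}\le\alpha_k$. If $s=\|x^{k+1}\|\ge L_k$, the middle term is the minimum of $u_k$, and the second inequality is clear. If $s<L_k$, then $1/t\le1+\varepsilon_k$ by \eqref{eq:flat}, and \eqref{eq:reflect} gives $x^{k+1}/\alpha_k+\one\ge t(y^k+\xi^k)\ge0$ coordinatewise. The second inequality follows again.

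By \eqref{eq:super} and \eqref{eq:compare}, $\E W_{k\wedge\tau}\le e^{(n-2)\varepsilon}(W_0+\varepsilon)$ for all $k$. Here $W_0=u_0(M_0)\le C_n\varepsilon^{1-2/n}$, while $W_\tau\ge(2\sqrt n)^{2-n}$ if $\tau<\infty$. Hence $\Prob(\tau<\infty)\le\delta$ once $\varepsilon$ is small. On $\{\tau=\infty\}$ we have $g^k=0$ for all $k$. The iterates converge by Lemma~\ref{lem:cluster}, and their limit is a fixed point of $\prox_{\phi/\sigma}$, which is the origin.
\end{proof}

\section{Safe Radii for Semialgebraic DC Programs}\label{sec:semi}
Now let the program be semialgebraic. The comparison with a free walk is lost, as the drift in Example~\ref{ex:trap} shows. We instead bound the probability that the perturbations follow an entire escape route.

We use the following standard facts \cite{bcr,vdd}. A semialgebraic set has finitely many connected components, each semialgebraic and connected by continuous semialgebraic paths. Semialgebraic families of nonempty sets have semialgebraic selections. A semialgebraic function of one variable is piecewise $C^1$ and has convergent one-sided Puiseux expansions. We also need two quantitative statements.
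\begin{enumerate}
\item[(F1)] If $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^m\le C|f_1|$ for some integer $m\ge2$ and some $C$ (the \L ojasiewicz inequality \cite[Sec.~2.6]{bcr}).
\item[(F2)] For a compact connected semialgebraic set $S$, there is $\ell<\infty$ such that any two points of $S$ are joined in $S$ by a path of length at most $\ell$ \cite[Ch.~4]{yc}.
\end{enumerate}

If $\gamma$ is a semialgebraic curve in $\dom\zeta$, then for all but finitely many $t$,
\begin{equation}\label{eq:chain}
(\zeta\circ\gamma)'(t)=\langle u-g,\gamma'(t)\rangle\qquad\text{for all }u\in\partial\phi(\gamma(t)),\ g\in\partial\psi(\gamma(t)).
\end{equation}
This holds because $\phi\circ\gamma-\langle u,\gamma\rangle$ and $\psi\circ\gamma-\langle g,\gamma\rangle$ are minimal at $t$. Consequently $\zeta$ is constant on each component of $Z$. The components are thus compact, and Lemma~\ref{lem:cluster} applies.

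Fix a component $\mc K$ of $Z$, and add a constant so that $\zeta=0$ on $\mc K$. Part (iii) of the next lemma is a form of the Kurdyka--\L ojasiewicz inequality \cite{kurdyka,bdls}. We include the short proof, which follows Kurdyka's argument.

\begin{lemma}[\L ojasiewicz estimates]\label{lem:loj}
There are $\eta\in(0,1]$, $\kappa,c_0>0$ and integers $m,q\ge2$ such that, for all small $d>0$, the set $U=\{x:\dist(x,\mc K)\le2d\}$ and the function $F=\sgn(\zeta)|\zeta|^{1/q}$ satisfy:
\begin{enumerate}
\item[(i)] $U\cap Z=\mc K$, and $\zeta\ge-\eta$ on $U$;
\item[(ii)] $c_0|\zeta(T(z,g))|^m\le\frac\sigma2\|T(z,g)-z\|^2$ for $z\in U$ and $g\in\partial\psi(z)$;
\item[(iii)] for each $w\in U$ with $0<|\zeta(w)|\le\eta$, there is a unit vector $e$ such that $F(w+te)\le F(w)-\kappa t$ for all small $t>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
All three properties persist when $d$ decreases. Take $d$ with $U\cap Z=\mc K$. Part (ii) is (F1) on the compact set $\{(z,g):z\in U,\ g\in\partial\psi(z)\}$.

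For (iii), let $s(w)\in[0,\infty]$ be the distance between $\partial\phi(w)$ and $\partial\psi(w)$, and put $\mu(t)=\inf\{s(w):w\in U,\ \zeta(w)=t\}$. For small $t>0$, the function $\mu$ is either always infinite or always finite. In the second case, select a semialgebraic curve $\gamma(t)\in U$ with $\zeta(\gamma(t))=t$ and $s(\gamma(t))\le\mu(t)+t$. By \eqref{eq:chain}, $1\le(\mu(t)+t)\|\gamma'(t)\|$ for small $t$. Since $\gamma$ is bounded, its Puiseux expansion gives $\|\gamma'(t)\|=O(t^{1/q-1})$ for some $q\ge2$. The same argument applies to $t<0$. Hence there are $q$, $c_1>0$ and $\eta\in(0,1]$ with $\mu(t)>c_1|t|^{1-1/q}$ for $0<|t|\le\eta$.

Let $w$ be as in (iii), let $g\in\partial\psi(w)$, and put $s_0=c_1|\zeta(w)|^{1-1/q}$. The convex function $f=\phi-\langle g,\cdot\rangle$ has no subgradient of norm at most $s_0$ at $w$, so $w$ does not minimize $f+s_0\|\cdot-w\|$. Thus some unit vector $e$ satisfies
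\[
\zeta(w+te)-\zeta(w)\le f(w+te)-f(w)\le-s_0t
\]
for small $t>0$. This gives (iii) with $\kappa=c_1/(2q)$. Finally, lower semicontinuity gives $\zeta\ge-\eta$ on $U$ for small $d$.
\end{proof}

We call $x$ \emph{confined} if $\dist(x,\mc K)\le d$ and $\zeta(x)\le\eta$. Confined points satisfy $|\zeta|\le1$ and $|F|\le1$. Since a perturbation has length exactly $\alpha_k$, we need descent on a sphere.

\begin{lemma}[Descent on a sphere]\label{lem:sphere}
If $x$ is confined and $0<\alpha\le d$, then at least one of the following holds:
\begin{enumerate}
\item[(A)] some $w$ with $\|w-x\|=\alpha$ satisfies $F(w)\le F(x)-\kappa\alpha$;
\item[(B)] $\zeta(x)\ge0$, and some local minimizer $w\in\mc K$ satisfies $\|w-x\|<\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that (B) fails, and put $v(t)=\min\{F(w):\|w-x\|\le t\}$ for $0\le t\le\alpha$. A minimizer $w$ with $\|w-x\|<t$ would be a local minimizer of $\zeta$. It would then lie in $\mc K$ and satisfy $0=\zeta(w)\le\zeta(x)$, which is (B). So all minimizers lie on the sphere of radius $t$. In particular, $v$ is strictly decreasing and vanishes at most once. Lemma~\ref{lem:loj}(iii), applied at a minimizer, gives $v'\le-\kappa$ almost everywhere. As $v$ is decreasing, $v(\alpha)-v(0)\le\int_0^\alpha v'\le-\kappa\alpha$. This is (A).
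\end{proof}

The next lemma is the main estimate of this section.

\begin{lemma}[Cost of an escape]\label{lem:escape}
Suppose that some point of $\mc K$ is not a local minimizer, and fix a sufficiently small $d$. There are $C>0$ and $\omega\in(0,1]$ such that, for all small $a$, every window $\{k,\dots,k+\lceil C/a\rceil-1\}$ at scale $a$ contains an index $l$ at which $x^l$ is not confined, with $\mc F_k$-conditional probability at least
\[
\exp\big(-Ca^{-\omega}\log(1/a)\big).
\]
If $\mc K$ is a single point, one can take $\omega<1$.
\end{lemma}
\begin{proof}
Let $S$ be the component of the compact semialgebraic set $\{\zeta\le0\}$ that contains $\mc K$. Points with $\zeta<0$ accumulate at $\mc K$, and there are finitely many components, all closed. So $S$ contains a point $b$ with $\zeta(b)<0$. Take $d$ so small that $b\notin U$. Let $\ell$ be given by (F2) for $S$, and let $\Lambda$ be given by Lemma~\ref{lem:step} for $U$.

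Let $x^l$ be confined, and let $w\in\dom\zeta$ satisfy $\|w-x^l\|=\alpha_l$. To \emph{aim at $w$} is to ask that $\|\hat x^l-w\|\le a^{q+1}$. For small $a$, this request is met with probability at least $a^{qn}$. When it is met, \eqref{eq:step} gives
\begin{equation}\label{eq:aim}
\zeta(x^{l+1})+\frac\sigma2\|x^{l+1}-w\|^2\le\zeta(w)+\Lambda a^{q+1}.
\end{equation}
The function $\sgn(t)|t|^{1/q}$ is increasing and $1/q$-H\"older with constant $2$, so $F(x^{l+1})\le F(w)+2\Lambda^{1/q}a^{1+1/q}$. If $w$ comes from alternative (A) and $a$ is small, then
\begin{equation}\label{eq:gain}
F(x^{l+1})\le F(x^l)-\kappa a/2.
\end{equation}
We now give rules for aiming. Each rule stops as soon as the iterate is not confined, and we describe the run in which all requests are met.

\emph{General $\mc K$.} In the first stage, aim at a point given by (A) for as long as (A) holds. By \eqref{eq:gain} and $|F|\le1$, this stage lasts $O(1/a)$ steps.

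If (A) fails, then (B) provides a point of $\mc K$ at distance less than $\alpha_l$ from $x^l$, and the second stage begins. Let $\gamma$ be a unit-speed path in $S$, of length at most $\ell$, from such a point to $b$. We maintain a parameter $t_l$, initially $0$, with $\|x^l-\gamma(t_l)\|<\alpha_l$. Since $\|b-x^l\|>d\ge\alpha_l$, there is a first $t_{l+1}>t_l$ with $\|x^l-\gamma(t_{l+1})\|=\alpha_l$. Aim at $\gamma(t_{l+1})$, where $\zeta\le0$. By \eqref{eq:aim} and $q\ge2$,
\[
\text{either}\quad\zeta(x^{l+1})<0\quad\text{or}\quad\|x^{l+1}-\gamma(t_{l+1})\|\le a/2.
\]
In the first case the stage ends. In the second we continue, and then $t_{l+2}\ge t_{l+1}+a/2$. So this stage lasts at most $2\ell/a+1$ steps.

In the third stage $\zeta(x^l)<0$, so (A) holds and we aim accordingly. By \eqref{eq:gain}, the value stays negative and confinement ends within $O(1/a)$ steps. Altogether the rule uses $O(1/a)$ steps and requests, which proves the bound with $\omega=1$. The rule can be made measurable: use a semialgebraic selection in (A), and start the paths from a fixed countable dense subset of $\mc K$.

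\emph{A single point.} Now (B) never holds, and most steps need no request. Write $\zeta_l=\zeta(x^l)$. If $x^l$ is confined, then \eqref{eq:step} with $w=x^l$ and Lemma~\ref{lem:loj}(ii) give, for every $\xi^l$,
\[
\zeta_{l+1}+c_0|\zeta_{l+1}|^m\le\zeta_l+2\Lambda a.
\]
Put $\delta=(3\Lambda a/c_0)^{1/m}$, which is at least $2\Lambda a$ for small $a$. Then
\begin{equation}\label{eq:band}
|\zeta_{l+1}|\ge\delta\quad\Longrightarrow\quad\zeta_{l+1}\le\zeta_l-\Lambda a.
\end{equation}
First wait until $\zeta_l<\delta$. By \eqref{eq:band}, this takes $O(1/a)$ steps. Next aim according to (A) until $\zeta_l\le-2\delta$. By \eqref{eq:gain}, this takes $O(\delta^{1/q}/a)=O(a^{-\omega})$ requests, where $\omega=1-1/(mq)$. From then on $\zeta_{l+1}\le\zeta_l+2\Lambda a\le-\delta$, so \eqref{eq:band} lowers the value by at least $\Lambda a$ at each step, whatever the perturbation. Confinement therefore ends within $O(1/a)$ further steps.
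\end{proof}

We can now locate the threshold. The matching counterexample is Example~\ref{ex:trap}.

\begin{theorem}\label{thm:semi}
Put $\Sigma(\beta)=\sum_k\exp(-\alpha_k^{-\beta})$.
\begin{enumerate}
\item[(i)] If $\Sigma(\beta)=\infty$ for all $\beta\in(0,1)$, then on every semialgebraic program with finite $Z$, almost surely every cluster point of $\{x^k\}$ is a local minimizer.
\item[(ii)] If $\Sigma(\beta)=\infty$ for some $\beta>1$, the same conclusion holds on every semialgebraic program.
\item[(iii)] Let $n\ge2$ and $\Sigma(\beta)<\infty$ for some $\beta\in(0,1)$. Consider Example~\ref{ex:trap} with $1-1/(Q-1)>\beta$. For every $\sigma>0$ and $s_0>0$, the iterates converge with positive probability to the origin, which is not d-stationary.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) and (ii). Let $\mc K$ be one of the finitely many components of $Z$, and suppose that it contains a point that is not a local minimizer. In both cases, the exponent $\omega$ of Lemma~\ref{lem:escape} admits some $\beta>\omega$ with $\Sigma(\beta)=\infty$. Put $N(a)=\lceil C/a\rceil$ and $\pi(a)=\exp(-Ca^{-\omega}\log(1/a))$. Then $\sum_j\pi(a_j)<\infty$. For large $j$ and $a_j\le\alpha_k<a_{j-1}$,
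\[
\pi(a_j)/N(a_j)\ge\exp\big(-(9a_j/8)^{-\beta}\big)\ge\exp(-\alpha_k^{-\beta}).
\]
By Lemma~\ref{lem:count}, almost surely infinitely many iterates are not confined. If a cluster point lay in $\mc K$, Lemma~\ref{lem:cluster}(i) would give $\dist(x^k,\mc K)\to0$ and $\zeta(x^k)\to0$, and all late iterates would be confined. So almost surely $\mc K$ contains no cluster point.

(iii) In \eqref{eq:drift}, put $\mu=\frac12\E Y_k\in(0,\frac12)$. Since $Y_k-\mu$ is bounded and has positive mean, there is $\theta>0$ with $\E e^{-\theta(Y_k-\mu)}\le1$. Define $L_k>0$ by $\frac{Q}{1+\sigma}L_k^{Q-1}=\mu\alpha_k$, and put
\[
y_k=s_k/\alpha_k,\qquad b_k=L_k/\alpha_k=c\,\alpha_k^{-1+1/(Q-1)}.
\]
Then $b_k\uparrow\infty$, and $\sum_ke^{-\theta b_k}<\infty$ by the choice of $Q$. If $\hat x^k_1>0$, then \eqref{eq:drift} shows that $s_{k+1}>0$, and that either $s_{k+1}\ge L_k$ or $s_{k+1}\ge s_k+\alpha_k(Y_k-\mu)$. As $\alpha_{k+1}\le\alpha_k$, it follows that
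\begin{equation}\label{eq:ruin}
y_{k+1}\ge\min\{b_k,\ y_k+Y_k-\mu\}.
\end{equation}

Let $H$ be the event that $\xi_1^k\ge\frac12$ for all $k<2k_0$. It has positive probability. On $H$, inequality \eqref{eq:ruin} holds for all $k<2k_0$ and gives $y_{2k_0}\ge\min\{b_{k_0},(\frac12-\mu)k_0\}$. Let $\tau$ be the first $k\ge2k_0$ with $y_k\le1$. For $2k_0\le k<\tau$ we have $\hat x^k_1>0$, so \eqref{eq:ruin} yields
\[
\E[e^{-\theta y_{k+1}}\mid\mc F_k]\le e^{-\theta y_k}+e^{-\theta b_k}.
\]
As in the classical ruin estimate, optional stopping gives
\[
\Prob(\tau<\infty\mid H)\le e^\theta\Big(e^{-\theta\min\{b_{k_0},(1/2-\mu)k_0\}}+\sum_{k\ge2k_0}e^{-\theta b_k}\Big),
\]
which is less than $1$ for large $k_0$. On $H\cap\{\tau=\infty\}$, all $s_k$ are positive. They are also bounded, because by \eqref{eq:drift} the inequality $s_{k+1}>s_k$ forces $\frac{Q}{1+\sigma}s_{k+1}^{Q-1}\le2\alpha_0$. By Lemma~\ref{lem:cluster}, the iterates converge to a critical point with $s\ge0$, which is the origin.
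\end{proof}

\begin{remark}
For small $\alpha_0$, cluster points exist by Lemma~\ref{lem:cluster}(ii), and in case (i) the whole sequence then converges. For $\alpha_k=\bar\alpha(\log(k+2))^{-\gamma}$ with $\bar\alpha,\gamma>0$, part (i) applies when $\gamma\le1$, part (ii) when $\gamma<1$, and part (iii) when $\gamma>1$.
\end{remark}

\begin{remark}
If $\sum_k\alpha_k^r<\infty$ for some $r>0$, then $\Sigma(1/2)<\infty$. The single program with $n=2$ and $Q=4$ therefore defeats all such schedules, for every $\sigma$. Its pieces have Lipschitz gradients, and its active gradients at the origin are the four vertices $(0,\pm1)$, $(1,\pm1)$ of a rectangle. It thus satisfies Assumptions~1, 2 and~4 of \cite{fy}. Consequently, condition \eqref{eq:rate} cannot be dropped from \cite[Thm.~1]{fy} for any nonincreasing square-summable radii.
\end{remark}

\section{Conclusion}\label{sec:end}
We characterized the decreasing radii for which the perturbed DCA needs no safeguard. The threshold is exponential for polyhedral programs with PLQ convex part, $k^{-1/n}$ for general polyhedral programs, and $1/\log k$ for semialgebraic programs. On the safe side of each threshold, the method finds local minimizers. The first result supports the use of the plain method for sparse regression. The other two show that, for a guarantee on the larger classes, the safeguard can be dropped only at the price of very slow decay.

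Our results are asymptotic, and they concern deterministic nonincreasing radii. We have not determined the polyhedral threshold for $n\le2$. We also do not know whether the finiteness of $Z$ can be dropped from Theorem~\ref{thm:semi}(i), or whether subexponential radii exclude wrong limits in the PLQ case when $Z$ is infinite.

\begin{thebibliography}{99}\small
\bibitem{bhsorin} M. Bena\"im, J. Hofbauer, and S. Sorin, \emph{Stochastic approximations and differential inclusions}, SIAM J. Control Optim., 44 (2005), pp.~328--348.
\bibitem{bhs} P. Bianchi, W. Hachem, and S. Schechtman, \emph{Stochastic subgradient descent escapes active strict saddles on weakly convex functions}, arXiv:2108.02072.
\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{bdls} J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, \emph{Clarke subgradients of stratifiable functions}, SIAM J. Optim., 18 (2007), pp.~556--572.
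\bibitem{ddj} D. Davis, D. Drusvyatskiy, and L. Jiang, \emph{Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization}, arXiv:2108.11832.
\bibitem{vdd} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{durrett} R. Durrett, \emph{Probability: Theory and Examples}, 5th ed., Cambridge University Press, 2019.
\bibitem{de} A. Dvoretzky and P. Erd\H os, \emph{Some problems on random walk in space}, in Proc. Second Berkeley Symp. Math. Statist. Probab., 1951, pp.~353--367.
\bibitem{fy} Z. Feng and Y. Yuan, \emph{A perturbed DCA for computing d-stationary points of nonsmooth DC programs}, arXiv:2601.02084, version of 31 July 2026.
\bibitem{gh} D. Greenstein and N. Hallak, \emph{Achieving directional-stationarity from a single random direction step}, arXiv:2605.22045.
\bibitem{hajek} B. Hajek, \emph{Cooling schedules for optimal annealing}, Math. Oper. Res., 13 (1988), pp.~311--329.
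\bibitem{kurdyka} K. Kurdyka, \emph{On gradients of functions definable in o-minimal structures}, Ann. Inst. Fourier, 48 (1998), pp.~769--783.
\bibitem{lethi} H. A. Le Thi, V. N. Huynh, and T. Pham Dinh, \emph{Finding directional stationary points of DC programs}, arXiv:2605.15838.
\bibitem{li} J. Li, \emph{Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions}, arXiv:2610.11298.
\bibitem{lihu} S. Li and J. Hu, \emph{Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance}, arXiv:2610.07777.
\bibitem{niu} Y.-S. Niu, \emph{RA-DCA: a randomized active-set DCA for directional stationarity in max-structured DC programs}, arXiv:2605.23550.
\bibitem{pang} J.-S. Pang, M. Razaviyayn, and A. Alvarado, \emph{Computing B-stationary points of nonsmooth DC programs}, Math. Oper. Res., 42 (2017), pp.~95--118.
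\bibitem{pemantle} R. Pemantle, \emph{Nonconvergence to unstable points in urn models and stochastic approximations}, Ann. Probab., 18 (1990), pp.~698--712.
\bibitem{dca} T. Pham Dinh and H. A. Le Thi, \emph{Convex analysis approach to d.c. programming: theory, algorithms and applications}, Acta Math. Vietnam., 22 (1997), pp.~289--355.
\bibitem{rw} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{shalova} A. Shalova, A. Schlichting, and M. Peletier, \emph{Singular-limit analysis of gradient descent with noise injection}, arXiv:2404.12293.
\bibitem{yc} Y. Yomdin and G. Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834, Springer, 2004.
\end{thebibliography}
\end{document}
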